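# A logarithmic criterion for homogeneous proximal distances over symmetric cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask which proximal distances make the interior proximal algorithm minimize every convex function over a symmetric cone. We treat distances $H$ that are homogeneous of degree one, invariant, additive over Peirce blocks, and equal on commuting pairs to a $\varphi$-divergence with $\varphi''(1)=1$. If $\nabla_1H(x,y)\preceq\ln x-\ln y$ in the cone order, the objective values converge to the infimum for all step sizes with divergent sum. Suppose instead that this bound fails on a face of corank at least two. Then, for every starting point and all step sizes bounded above and away from zero, there is a Lipschitz convex function on which the exact iterates converge to a non-optimal point. The bound is thus necessary and sufficient once two non-negative variables are adjoined to the cone. In particular, the classical hypothesis $\varphi'(t)\le\ln t$ of Iusem, Svaiter and Teboulle is necessary on $\mathbb R^n_+$ for every $n\ge3$.

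**KEYWORDS** Proximal distance; $\varphi$-divergence; symmetric cone programming; proximal-type algorithms; counterexamples

## 1. Introduction

Interior proximal algorithms replace the quadratic term of the proximal point method by a function that keeps the iterates inside the feasible cone. On the non-negative orthant, a standard choice is the $\varphi$-divergence $\sum_i y_i\varphi(x_i/y_i)$ [1]. Its convergence theory, due to Iusem et al. [2] and Teboulle [3], rests on the inequality $\varphi'(t)\le\varphi''(1)\ln t$. We know of no earlier work that decides whether this inequality is needed.

Auslender and Teboulle [4] placed these methods in the general framework of proximal distances. Entropy-type and distance-like algorithms have been studied for semidefinite [5], second-order cone [6] and symmetric cone programming (SCP) [7]. López and Papa Quiroz [8] constructed two classes of proximal distances over symmetric cones, $\mathcal H_1$ (Bregman) and $\mathcal H_2$ (distance-like). Their algorithm is well defined for every proximal distance, but its convergence [8, Theorem 5.2] is proved for these two classes only. It is natural to ask how far that theorem extends.

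The known negative results concern other questions. Muramatsu [9] showed that affine scaling can fail in semidefinite programming. Bolte and Pauwels [10] built a Legendre kernel with non-convergent Bregman iterates, and Pauwels [11] showed that Bregman's boundary condition, on compact domains, holds only for polytopes. Chen et al. [12] showed that Bregman methods can stay near a non-optimal boundary point for any prescribed finite number of steps. Recent positive results on the iterates [13] concern separable Bregman kernels.

In this paper, we study the distances that extend a $\varphi$-divergence to a symmetric cone $\mathcal K$ of rank $r$ in a homogeneous, invariant and block-additive way (Definition 2). With the normalization $\varphi''(1)=1$, the decisive condition is

$$\nabla_1H(x,y)\preceq\ln x-\ln y\qquad\text{for all }x,y\in\operatorname{int}\mathcal K.\tag{L}$$

- Condition (L) implies convergence of the objective values, for step sizes with divergent sum and summable errors (Theorem 5.1).
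- If (L) fails on a face of rank at most $r-2$, the exact algorithm can converge to a non-optimal point of a Lipschitz convex function. This holds for any prescribed starting point and any step sizes bounded above and away from zero (Theorem 5.2).
- Hence (L) is an exact criterion on $\mathcal K\times\mathbb R^2_+$, on each orthant of dimension at least three, and on the family of all semidefinite cones (Theorem 5.3 and Corollary 5.4). For the orthant we also find the exact step-size threshold and show that dimension three is minimal.

The telescoping of logarithms in Theorem 5.1 comes from [2,3]. The objective in Theorem 5.2 is assembled from affine pieces as in Rockafellar's theorem on cyclic monotonicity [14, Theorem 24.8].

Section 2 collects the background. Section 3 introduces the class of distances and derives its properties, and Section 4 gives examples. Section 5 contains the results on the algorithm, and Section 6 concludes.

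## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

We refer to [15] for the following facts. Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$, with unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, quadratic representation $P$ and cone of squares $\mathcal K$. Put $\Omega=\operatorname{int}\mathcal K$, and write $x\preceq y$ if $y-x\in\mathcal K$. The cone is self-dual. Every $x$ has a spectral decomposition $x=\sum_i\lambda_ie_i$ in a Jordan frame.

For an idempotent $p$, the space $\mathbb V_p=\{x:p\circ x=x\}$ is a subalgebra of rank $\operatorname{tr}p$, and $\Omega_p$ denotes the interior of its cone of squares. If $q=e-p$, the reflection $P(p-q)$ is an automorphism whose fixed space is $\mathbb V_p\oplus\mathbb V_q$.

Let $\mathcal G$ be the group of automorphisms that preserve each simple ideal. It consists of isometries and contains these reflections. Any Jordan frame is carried onto any other, in some order, by an element of $\mathcal G$ (apply [15, Theorem IV.2.5] to each simple ideal).

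### 2.2. Spectrally defined functions

For a scalar function $\omega$ we write $\omega(x)=\sum_i\omega(\lambda_i)e_i$. If $\omega$ is $C^1$, this map has a self-adjoint derivative $\nabla\omega(x)$. The derivative multiplies $e_i$ by $\omega'(\lambda_i)$, and the Peirce space $\mathbb V_{ij}$ by the divided difference of $\omega$ at $\lambda_i,\lambda_j$ [16]. We need a standard concavity property.

**Lemma 2.1:** *Let $z\in\Omega$ and $0<\alpha<1$. The functions $-\langle x^{-1},z\rangle$, $\langle\ln x,z\rangle$ and $\langle x^\alpha,z\rangle$ have negative definite Hessians on $\Omega$.*

***Proof:*** For $h\neq0$ and $v=P(x^{-1/2})h$ we have $(x+th)^{-1}=P(x^{-1/2})(e+tv)^{-1}$. Its second derivative at $t=0$ is $2P(x^{-1/2})v^2\in\mathcal K\setminus\{0\}$. This proves the first claim. The others follow from

$$\ln t=\int_0^\infty\Big(\frac1{1+s}-\frac1{t+s}\Big)ds,\qquad t^\alpha=\frac{\sin\alpha\pi}{\pi}\int_0^\infty\Big(1-\frac{s}{t+s}\Big)s^{\alpha-1}ds.\qquad\square$$

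### 2.3. Proximal distances and the algorithm

**Definition 1:** A function $H:\mathbb V\times\Omega\to\mathbb R\cup\{+\infty\}$ is a *proximal distance* if, for each $y\in\Omega$:

- (P1) $H(\cdot,y)$ is closed and convex, and $\Omega\subseteq\operatorname{dom}H(\cdot,y)\subseteq\mathcal K$.
- (P2) $H(\cdot,y)\ge0$ and $H(y,y)=0$.
- (P3) $H(\cdot,y)$ is strictly convex and differentiable on $\Omega$, and $\|\nabla_1H(x,y)\|\to\infty$ as $x$ tends to a boundary point.

This is the part of [8, Definition 2 and Remark 3] that we use. The level sets of $H(\cdot,y)$ are bounded, since $y$ is its only minimizer.

Consider the problem

$$f_*=\inf\{f(x):\mathcal Ax=b,\ x\in\mathcal K\}.\tag{SCP}$$

Here $f$ is closed, proper and convex, $f_*>-\infty$, and some feasible point lies in $\Omega\cap\operatorname{dom}f$. The equality constraints may be absent. Given a feasible $x^0\in\Omega$, step sizes $\gamma_k>0$ and errors $\varepsilon_k\ge0$, the algorithm IPAPD of [8] generates feasible points $x^k\in\Omega$ with

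$$g^k\in\partial_{\varepsilon_k}f(x^k),\qquad\gamma_kg^k+\nabla_1H(x^k,x^{k-1})\in\operatorname{Im}\mathcal A^*.\tag{1}$$

It is *exact* if all $\varepsilon_k=0$. In that case $x^k$ is the unique feasible minimizer of $\gamma_kf+H(\cdot,x^{k-1})$.

Put $\sigma_n=\sum_{k\le n}\gamma_k$. We call $H$ *reliable* if $f(x^k)\to f_*$ for every problem (SCP) and every sequence (1) with $\sigma_n\to\infty$ and $\sum_k\varepsilon_k<\infty$.

## 3. Homogeneous proximal distances over symmetric cones

### 3.1. Definition and first properties

A *kernel* is a strictly convex $C^1$ function $\varphi$ on $\mathbb R_{++}$ with $\varphi(1)=\varphi'(1)=0$, $\varphi'(0+)=-\infty$ and $\varphi''(1)=1$. Any positive value of $\varphi''(1)$ reduces to this one by rescaling the step sizes.

**Definition 2:** A proximal distance $H$ is a *divergence with kernel $\varphi$* if $\nabla_1H$ is continuous on $\Omega\times\Omega$ and the following hold there:

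- (H1) $H(tQx,tQy)=tH(x,y)$ for all $t>0$ and $Q\in\mathcal G$.
- (H2) If $p$ is an idempotent, $q=e-p$, $x',y'\in\Omega_p$ and $x'',y''\in\Omega_q$, then
$$H(x'+x'',y'+y'')=H(x'+q,y'+q)+H(p+x'',p+y'').$$
- (H3) $H(\sum_is_ie_i,\sum_it_ie_i)=\sum_it_i\varphi(s_i/t_i)$ for every Jordan frame.

For $x,y\in\Omega_p$ we set $G_p(x,y)=\nabla_1H(x+e-p,\,y+e-p)$.

**Lemma 3.1:** *Let $H$ be a divergence with kernel $\varphi$. In the notation of* (H2) *and* (H3):

(a) *$G_p$ takes values in $\mathbb V_p$, and $G_p(tx',ty')=G_p(x',y')$ for $t>0$.*

(b) *$\nabla_1H(x'+x'',y'+y'')=G_p(x',y')+G_q(x'',y'')$.*

(c) *$\nabla_1H(\sum_is_ie_i,\sum_it_ie_i)=\sum_i\varphi'(s_i/t_i)e_i$.*

***Proof:*** The reflection $P(p-q)$ fixes both arguments in (b). By (H1) it fixes the gradient, which therefore lies in $\mathbb V_p\oplus\mathbb V_q$. Differentiating (H2) shows that the $\mathbb V_p$-component depends only on $(x',y')$ and the $\mathbb V_q$-component only on $(x'',y'')$. The latter vanishes when $x''=y''=q$, because $\nabla_1H(e,e)=0$. This gives (b) and the first part of (a). The second part holds because $\nabla_1H$ is homogeneous of degree zero.

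In (c), the gradient is fixed by the reflections of all the $e_i$, so it lies in their span. Now differentiate (H3). □

For every kernel there is $c>0$ such that

$$\varphi(t)\ge c(\sqrt t-1)^2\quad(t>0),\qquad\varphi(1-\tau)\le\tau^2/c\quad(0\le\tau\le1/2).\tag{2}$$

Near $t=1$ this follows from $\varphi''(1)=1$, and elsewhere from strict convexity.

**Proposition 3.2:** *Let $H$ be a divergence. There is $C>0$ such that, for all $x,y\in\Omega$ and $\delta=\langle\nabla_1H(x,y),x-y\rangle$:*

(a) *$\delta\ge H(x,y)$ and $|\sqrt{\operatorname{tr}x}-\sqrt{\operatorname{tr}y}|\le C\sqrt\delta$.*

(b) *$-\langle\nabla_1H(x,y),x\rangle\le C\sqrt{\delta\operatorname{tr}y}+2\delta$.*

***Proof:*** (a) The first inequality follows from convexity and $H(y,y)=0$. We have $H(ty,y)=\varphi(t)\operatorname{tr}y$ and $\nabla_1H(ty,y)=\varphi'(t)e$. For $t=\operatorname{tr}x/\operatorname{tr}y$, the gradient inequality at $ty$ gives $H(x,y)\ge\varphi(t)\operatorname{tr}y$. Now use (2).

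(b) Assume $x\ne y$, so that $\delta>0$. For $0<\tau\le1/2$, the gradient inequality at $x$ gives

$$\varphi(1-\tau)\operatorname{tr}y\ \ge\ H(x,y)+\langle\nabla_1H(x,y),(1-\tau)y-x\rangle\ \ge\ -\delta-\tau\langle\nabla_1H(x,y),x\rangle.$$

Hence $-\langle\nabla_1H(x,y),x\rangle\le\tau\operatorname{tr}y/c+\delta/\tau$. Take $\tau=\min\{1/2,\sqrt{\delta/\operatorname{tr}y}\}$. □

### 3.2. The logarithmic bound

We say that (L) *holds on the face of $p$* if $G_p(x,y)\preceq\ln x-\ln y$ for all $x,y\in\Omega_p$, with logarithms taken in $\mathbb V_p$. For primitive $p$ this means $\varphi'(t)\le\ln t$.

When (L) fails on a face, one additional direction produces a contracting cycle along which a fixed linear functional of the gradient stays positive.

**Proposition 3.3:** *Let $H$ be a divergence for which* (L) *fails on the face of $p$. Let $c\neq0$ be an idempotent orthogonal to $p$, and put $\bar p=p+c$. Then there are $\rho\in(0,1)$ and $z,w_0,\dots,w_N\in\Omega_{\bar p}$ such that*

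$$w_N=\rho w_0,\qquad\langle G_{\bar p}(w_i,w_{i-1}),z\rangle>0\quad(i=1,\dots,N).\tag{3}$$

***Proof:*** By self-duality there are $x,y,z'\in\Omega_p$ with

$$\kappa_0:=\langle G_p(x,y)-\ln x+\ln y,\ z'\rangle>0.$$

For $m\ge1$ and $N=2m+1$, let $v_0,\dots,v_N$ be the closed chain

$$y,\quad x,\quad x^{1-1/m},\ \dots,\ x^{1/m},\quad p,\quad y^{1/m},\ \dots,\ y^{1-1/m},\quad y.$$

Put $\alpha_i=\langle G_p(v_i,v_{i-1}),z'\rangle$. After the first step, consecutive points share a Jordan frame, so Lemma 3.1(c) gives

$$\sum_{i=1}^N\alpha_i=\big\langle G_p(x,y)+m\varphi'(x^{-1/m})+m\varphi'(y^{1/m}),\ z'\big\rangle.$$

Since $m\varphi'(t^{1/m})\to\ln t$, this sum tends to $\kappa_0$. Fix $m$ so that the mean $\bar\alpha$ of the $\alpha_i$ is positive.

We use the direction $c$ to spread this gain over all the steps. For $\zeta>0$, define

$$\tau_0=1,\qquad\tau_i=\tau_{i-1}e^{(\bar\alpha-\alpha_i)/\zeta},\qquad w_i=v_i+\tau_ic,\qquad z=z'+\frac{\zeta}{\operatorname{tr}c}\,c.$$

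Then $w_N=w_0$. By Lemma 3.1,

$$\langle G_{\bar p}(w_i,w_{i-1}),z\rangle=\alpha_i+\zeta\varphi'\big(e^{(\bar\alpha-\alpha_i)/\zeta}\big)\longrightarrow\bar\alpha\qquad(\zeta\to\infty).$$

Fix $\zeta$ so that all $N$ numbers are positive. Finally, replace $w_N$ by $\rho w_N$ with $\rho<1$ close to $1$. By continuity, the last number remains positive. □

## 4. Examples of divergences

All formulas are extended to the boundary by closure in $x$. Properties (H1)–(H3) are immediate in each case.

**Example 4.1 ($\varphi$-divergences):** On $\mathbb R^n_+$, the divergences are the functions $d_\varphi(x,y)=\sum_iy_i\varphi(x_i/y_i)$, and (L) reads $\varphi'\le\ln$. It fails at every $t\ne1$ for $\varphi'(t)=\frac12(\ln t+t-1)$. It also fails, at $t=9$, for

$$\varphi'(t)=1-1/t\quad(t\le2),\qquad\varphi'(t)=t/4\quad(t\ge2).\tag{4}$$

The conjugate of kernel (4) is a logarithmic barrier continued by a quadratic branch, of the kind introduced in [17].

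**Example 4.2 (Entropy-like distances):** Let $D(x,y)=\operatorname{tr}(x\circ\ln x-x\circ\ln y+y-x)$. Then $D(x,y)$ and $D(y,x)$ are Examples 4.1 and 4.7 of [8]. Up to a factor, they are the only members of $\mathcal H_1\cup\mathcal H_2$ that are homogeneous of degree one. The first satisfies (L) with equality. The second has gradient $\nabla\ln(x)(x-y)$, and satisfies (L) by Lemma 2.1.

**Example 4.3 (Jensen–Shannon distance):** With $\Phi(x)=\operatorname{tr}(x\circ\ln x)$, let

$$H(x,y)=2\Phi(x)+2\Phi(y)-4\Phi\Big(\frac{x+y}2\Big).$$

Its Hessian in $x$ is $2(\nabla^2\Phi(x)-\nabla^2\Phi(x+y))$. This is positive definite, because $\nabla^3\Phi[h,h,y]$ is the second derivative of $\langle\ln(\cdot),y\rangle$ along $h$, which is negative. The gradient is $2\ln x-2\ln\frac{x+y}2$, so (P3) holds, and (L) follows from Lemma 2.1. This divergence lies outside $\mathcal H_1\cup\mathcal H_2$.

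**Example 4.4 (Power distances):** For $\alpha\in(0,1)\cup\{-1\}$, consider the following Jordan version of Petz's quasi-entropies [18]:

$$H_\alpha(x,y)=\frac{\alpha\operatorname{tr}x+(1-\alpha)\operatorname{tr}y-\langle x^\alpha,y^{1-\alpha}\rangle}{\alpha(1-\alpha)}.$$

It is strictly convex in $x$ by Lemma 2.1, and its gradient vanishes at $x=y$. Pairing the gradient with $e_i(x)$ shows that it blows up as $\lambda_i(x)\to0$. The kernel satisfies $\varphi'(t)=(1-t^{\alpha-1})/(1-\alpha)\le\ln t$, so (L) holds on orthants.

Let $0<\alpha<1$ and $p=e_1+e_2$ with $\mathbb V_{12}\neq\{0\}$. If (L) held on this face, the $\mathcal K$-valued map $y\mapsto\ln x-\ln y-G_p(x,y)$ would have zero derivative at its zero $y=x$. For $x=e_1+te_2$, evaluating the derivative on $\mathbb V_{12}$ would give

$$\frac{(1-t^\alpha)(1-t^{1-\alpha})}{\alpha(1-\alpha)(1-t)^2}=\frac{-\ln t}{1-t}.$$

This is false for small $t$. So (L) fails on a face of rank two of every non-polyhedral symmetric cone.

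**Example 4.5:** On the semidefinite cone $\mathcal S^n_+$, $n\ge2$, let $H=D+E$, where

$$E(x,y)=\|y^{-7/8}(xy-yx)y^{-7/8}\|_4^4$$

and $\|\cdot\|_4$ is the Schatten norm. The term $E$ is convex in $x$, vanishes on commuting pairs, and is $O(\|x-y\|^4)$ near the diagonal. Nevertheless (L) fails on every face of rank two, because $\langle\nabla_1E(x,y),x\rangle=4E(x,y)>0$ when $xy\ne yx$. Thus (L) is not determined by the kernel and the third-order expansion of $H$ along the diagonal.

## 5. Study of the proximal-type algorithm

Write $G^k=\nabla_1H(x^k,x^{k-1})$. From (1), every feasible $z\in\operatorname{dom}f$ satisfies

$$\gamma_k(f(x^k)-f(z))\le\langle G^k,z-x^k\rangle+\gamma_k\varepsilon_k.\tag{5}$$

### 5.1. Convergence under the logarithmic bound

**Theorem 5.1:** *Every divergence that satisfies* (L) *is reliable.*

***Proof:*** After discarding the first step we may assume $x^0\in\operatorname{dom}f$. Put

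$$\delta_k=\langle G^k,x^k-x^{k-1}\rangle,\qquad\Delta_k=f(x^{k-1})-f(x^k)+\varepsilon_k.$$

Taking $z=x^{k-1}$ in (5) gives $0\le\delta_k\le\gamma_k\Delta_k$. Since $f_*>-\infty$ and $\sum\varepsilon_k<\infty$, the series $\sum\Delta_k$ converges, and $f(x^k)$ has a finite limit $f_\infty$.

Let $\Theta_n=\sum_{k\le n}\sqrt{\delta_k}$. For $m<n$, the Cauchy–Schwarz inequality gives $\Theta_n\le\Theta_m+(\sigma_n\sum_{k>m}\Delta_k)^{1/2}$. Hence $\Theta_n=o(\sqrt{\sigma_n})$. Similarly, $\sum_{k\le n}\gamma_k\varepsilon_k=o(\sigma_n)$. By Proposition 3.2(a),

$$T_n:=\max_{0\le k\le n}\operatorname{tr}x^k\le\big(\sqrt{\operatorname{tr}x^0}+C\Theta_n\big)^2=o(\sigma_n).$$

Fix a feasible $z\in\operatorname{dom}f$. Condition (L) and Proposition 3.2(b) give, respectively,

$$\sum_{k\le n}\langle G^k,z\rangle\le\langle\ln x^n-\ln x^0,z\rangle\le\operatorname{tr}z\,\ln T_n-\langle\ln x^0,z\rangle,$$

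$$-\sum_{k\le n}\langle G^k,x^k\rangle\le C\sqrt{T_n}\,\Theta_n+2\Theta_n^2.$$

Both right-hand sides are $o(\sigma_n)$. Summing (5) and dividing by $\sigma_n$ yields $f_\infty\le f(z)$. Hence $f_\infty=f_*$. □

**Remark 1:** The proof uses (L) only at the pairs $(x^k,x^{k-1})$.

### 5.2. Convergence to a non-optimal point

**Theorem 5.2:** *Let $H$ be a divergence for which* (L) *fails on a face of rank at most $r-2$. Let $x^0\in\Omega$ and $0<\gamma_-\le\gamma_k\le\gamma_+<\infty$. Then there is a Lipschitz convex function $f:\mathbb V\to\mathbb R$ with the following properties:*

(a) *$f$ has a unique minimizer $x^*$, which lies in $\Omega$, and $f(x^*)=-1$.*

(b) *From every starting point in a neighbourhood of $x^0$, the exact algorithm for $\min_{\mathcal K}f$ converges to a boundary point $x^\infty$ with $f(x^\infty)=0$.*

***Proof:*** One block of the iterate will run through the cycle (3) while shrinking to zero. One further coordinate will increase more slowly, and its motion will make the trajectory compatible with a convex function.

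*Step 1: the shrinking block.* Let (L) fail on the face of $p$. After applying an element of $\mathcal G$ to $p$, we may assume that $p$ is a sum of at most $r-2$ members of a Jordan frame of $x^0$. Let $q$ be another member, and put $\bar p=e-q$. Then $x^0=y^0+u_0q$ with $y^0\in\Omega_{\bar p}$ and $u_0>0$.

Apply Proposition 3.3 with $c=e-p-q$. Define

$$y^{1+jN+i}=\rho^jw_i\quad(j\ge0,\ 0\le i<N),\qquad h^k=-G_{\bar p}(y^k,y^{k-1})/\gamma_k\quad(k\ge1).$$

For $k\ge2$, the pair $(y^k,y^{k-1})$ is a positive multiple of some $(w_i,w_{i-1})$. Put $\theta=\rho^{1/(2N)}$. By Lemma 3.1(a) and (3), there are $M,\kappa>0$ such that

$$\|y^k\|\le M\theta^{2k}\ \ (k\ge0),\qquad\|h^k\|\le M\ \ (k\ge1),\qquad\langle h^k,z\rangle\le-\kappa\ \ (k\ge2).\tag{6}$$

*Step 2: the increasing coordinate.* Fix $0<\eta\le\varphi'(2)/\gamma_+$. Let $u_1\ge2u_0$ be a parameter, and set

$$b_1=\varphi'(u_1/u_0)/\gamma_1\ge\eta,\qquad b_k=\eta\theta^k\quad(k\ge2).$$

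For $k\ge2$, let $u_k=t_ku_{k-1}$, where $t_k\in(1,2]$ solves $\varphi'(t_k)=\gamma_kb_k$. The quotient $\varphi'(t)/(t-1)$ lies between two positive constants on $(1,2]$. So there is $A\ge2$, independent of $u_1$, with $\theta^k/A\le t_k-1\le A\theta^k$.

Therefore $u_k$ increases to a finite limit $u_\infty$, and $b_k$ decreases strictly. For distinct $k,l\ge1$,

$$u_l-u_{l-1}\ge u_1\theta^l/A,\qquad|b_k-b_l|\ge\eta(1-\theta)\theta^l.\tag{7}$$

Put $x^k=y^k+u_kq$ and $g^k=h^k-b_kq$. By Lemma 3.1,

$$\gamma_kg^k+\nabla_1H(x^k,x^{k-1})=0.\tag{8}$$

The $g^k$ are bounded, $\sum\|x^k-x^{k-1}\|<\infty$, and $x^k\to x^\infty:=u_\infty q$.

*Step 3: a sign condition.* For distinct $k,l\ge1$,

$$\langle g^k-g^l,x^l-x^{l-1}\rangle=\langle h^k-h^l,y^l-y^{l-1}\rangle+(b_l-b_k)(u_l-u_{l-1}).$$

By (6), the first term has modulus at most $4M^2\theta^{2l-2}$. By (7), the second has the sign of $k-l$ and modulus at least $u_1\eta(1-\theta)\theta^{2l}/A$. None of $M,\theta,\eta,A$ depends on $u_1$. Fix $u_1$ so large that the second term always dominates. Then

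$$(k-l)\,\langle g^k-g^l,x^l-x^{l-1}\rangle>0\qquad(k\ne l).\tag{9}$$

*Step 4: interpolation.* For $k\ge1$, define

$$f_k=\sum_{l>k}\langle g^l,x^{l-1}-x^l\rangle,\qquad\ell_k(x)=f_k+\langle g^k,x-x^k\rangle.$$

The series converges, and its terms are non-negative by (8) and Proposition 3.2(a). So $f_k\downarrow0$. Telescoping gives

$$f_j-\ell_k(x^j)=\begin{cases}\sum_{l=k+1}^j\langle g^l-g^k,x^l-x^{l-1}\rangle,&j>k,\\ \sum_{l=j+1}^k\langle g^k-g^l,x^l-x^{l-1}\rangle,&j<k.\end{cases}$$

By (9), all terms are non-negative. Hence $\ell_k(x^j)\le f_j=\ell_j(x^j)$ for all $j,k\ge1$. Moreover, for $j\ge2$,

$$f_j-\ell_1(x^j)\ge\mu:=\langle g^2-g^1,x^2-x^1\rangle>0.$$

*Step 5: a better point.* Let $x^*=Rz+Uq\in\Omega$, with $R>0$ and $U\ge u_\infty$. We have

$$\ell_k(x^*)=f_k-\langle h^k,y^k\rangle+R\langle h^k,z\rangle-b_k(U-u_k).$$

For $k\ge2$ this is at most $f_1+M^2-R\kappa$, by (6). Choose $R$ so that this bound is at most $-2$. Then choose $U$ so large that $\ell_1(x^*)\le-2$ as well.

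*Step 6: the objective.* Take $\beta>0$ such that $\beta\|x^j-x^1\|\le\mu$ and $\beta\|x^j-x^*\|\le1$ for all $j\ge1$. Define

$$f(x)=\max\Big\{\sup_{k\ge2}\ell_k(x),\ \ \ell_1(x)+\beta\|x-x^1\|,\ \ \beta\|x-x^*\|-1\Big\}.\tag{10}$$

By Step 5, $f(x^*)=-1$. The slopes are bounded, so $f$ is finite, convex and Lipschitz. The last entry in (10) shows that $x^*$ is the unique minimizer. This proves (a).

By Step 4, $f(x^j)=f_j$ and $g^j\in\partial f(x^j)$ for all $j\ge1$. In view of (8), $\{x^k\}$ is the sequence of exact iterates, and $f(x^\infty)=\lim f_k=0$.

Finally, $\partial f(x^1)$ contains the ball of radius $\beta$ around $g^1$. For $\tilde x$ near $x^0$, the vector $-\nabla_1H(x^1,\tilde x)/\gamma_1$ lies in this ball. So the first iterate from $\tilde x$ is again $x^1$. This proves (b). □

### 5.3. The criterion and its consequences

For a divergence $H$ on $\mathcal K$ with kernel $\varphi$, let $H\oplus d_\varphi$ be the sum of $H$ and $d_\varphi$ on $\mathcal K\times\mathbb R^n_+$. It is again a divergence with kernel $\varphi$.

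**Theorem 5.3:** *Let $H$ be a divergence on $\mathcal K$, and let $n\ge2$. The following are equivalent:*

(a) *$H$ satisfies* (L).

(b) *$H\oplus d_\varphi$ is reliable on $\mathcal K\times\mathbb R^n_+$.*

(c) *For some starting point and some constant step size, the exact algorithm with $H\oplus d_\varphi$ gives $f(x^k)\to f_*$ for every Lipschitz convex $f$ that has a unique minimizer on $\mathcal K\times\mathbb R^n_+$.*

***Proof:*** At the pair $(te,e)$, condition (L) gives $\varphi'(t)\le\ln t$. So (a) implies (L) for $H\oplus d_\varphi$, and Theorem 5.1 gives (b). Clearly (b) implies (c). If (a) fails, Theorem 5.2 applies to the face $\mathcal K\times\{0\}$ and contradicts (c). □

**Corollary 5.4:**

(a) *For each $n\ge3$, $d_\varphi$ is reliable on $\mathbb R^n_+$ if and only if $\varphi'(t)\le\ln t$ for all $t>0$.*

(b) *Let $H^{(n)}$ be divergences on $\mathcal S^n_+$, $n\ge1$, with $H^{(n+1)}(x\oplus1,y\oplus1)=H^{(n)}(x,y)$. All of them are reliable if and only if all of them satisfy* (L).

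(c) *If the kernel in* (b) *is $t\ln t-t+1$, all of them are reliable if and only if $H^{(n)}=D$ on positive definite pairs for every $n$.*

***Proof:*** Part (a) is Theorem 5.3 with $\mathcal K=\mathbb R_+$. Part (b) follows from Theorem 5.1 and from Theorem 5.2 applied in $\mathcal S^{n+2}_+$.

For (c), note that (L) makes $E=H^{(n)}(\cdot,y)-D(\cdot,y)$ non-increasing in the cone order. By (H3), $E$ vanishes at positive multiples of $e$. Since $\lambda_{\min}(x)e\preceq x\preceq\lambda_{\max}(x)e$, we get $E(x)=0$. Conversely, $D$ satisfies (L). □

**Remark 2:** The Jensen–Shannon distance is reliable on every symmetric cone. The distances $H_\alpha$, $0<\alpha<1$, are reliable on every orthant, but on no non-polyhedral symmetric cone of rank at least four. Their primal central paths converge to a solution whenever one exists [8, Theorem 5.7]. So convergence of the central path does not carry over to the algorithm.

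Particular divergences can fail in lower rank and on simpler objectives.

**Example 5.5:** On $\mathcal S^2_+$, take $H_{-1}$, $\gamma_k=1/2$ and $f(x)=\max\{\langle a-I,x\rangle,-1\}$, where $a=\operatorname{diag}(1/2,50)$. Then $f_*=-1$. While the first piece is active, a step $y\mapsto x$ solves $xax=y^2$. The formula for the square root of a $2\times2$ matrix gives

$$x=\frac{y^2+5\det(y)\,a^{-1}}{\sqrt{\langle a,y^2\rangle+10\det y}},\qquad\det x=\frac{\det y}5.$$

Write $\hat y=y/\operatorname{tr}y$ and $\epsilon=\det\hat y$, so that $\hat y^2=\hat y-\epsilon I$. If $3/2\le\langle a,\hat y\rangle\le3$ and $\epsilon$ is small, then

$$\hat x=\hat y+O(\epsilon),\qquad\frac{\operatorname{tr}x}{\operatorname{tr}y}=\langle a,\hat y\rangle^{-1/2}+O(\epsilon)\le0.9,\qquad\det\hat x=\frac\epsilon5\big(\langle a,\hat y\rangle+O(\epsilon)\big)\le\frac23\epsilon.$$

Start with $\langle a,\hat x^0\rangle=2$ and $\det\hat x^0$ small. The total drift of $\hat x^k$ is $O(\det\hat x^0)$, so by induction these estimates hold at every step and the first piece stays active. Hence $x^k\to0$, although $f(0)=0>f_*$.

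### 5.4. The non-negative orthant

In this subsection $H=d_\varphi$, the algorithm is exact, and there are no equality constraints. Define

$$s_*=\inf\{|\varphi'(t)|:\varphi'(t)>\ln t\}\in[0,+\infty].$$

Let $\mathcal C_\Lambda$ be the set of convex functions on $\mathbb R^n$ that are bounded below on $\mathbb R^n_+$ and whose subgradients satisfy $\|g\|_\infty\le\Lambda$.

**Theorem 5.6:** *Let $n\ge3$ and $\gamma_k\equiv\gamma$.*

(a) *If $\gamma\Lambda<s_*$, then $f(x^k)\to f_*$ for all $f\in\mathcal C_\Lambda$ and all starting points.*

(b) *If $\gamma\Lambda>s_*$, then for some $f\in\mathcal C_\Lambda$ and some starting point the iterates converge to a non-optimal point.*

***Proof:*** (a) We have $|\varphi'(x_i^k/x_i^{k-1})|=\gamma|g_i^k|<s_*$. So (L) holds along the iterates, and Remark 1 applies.

(b) Choose $t$ with $\varphi'(t)>\ln t$ and $|\varphi'(t)|<\gamma\Lambda$. In Proposition 3.3, take $p$ primitive, $x=tp$ and $y=p$. One coordinate of $G_{\bar p}(w_1,w_0)$ equals $\varphi'(t)$. All other coordinates of the vectors $G_{\bar p}(w_i,w_{i-1})$ become arbitrarily small if we take $m$ large, then $\zeta$ large, then $\rho$ close to $1$. We can thus arrange $\|h^k\|_\infty\le\Lambda$ for $k\ge2$.

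In the proof of Theorem 5.2, take $\eta,\beta\le\Lambda$ and delete the middle entry of (10). The resulting function belongs to $\mathcal C_\Lambda$, and its iterates from $x^1$ are $x^2,x^3,\dots$ □

For the first kernel of Example 4.1 we have $s_*=0$. So for each $\Lambda>0$, no constant step size is safe on $\mathcal C_\Lambda$, however small it is.

The next result shows that a counterexample as in Theorem 5.2 needs three variables.

**Proposition 5.7:** *Let $\varphi$ be any kernel, and let $0<\gamma_-\le\gamma_k\le\gamma_+<\infty$. If $f:\mathbb R^2\to\mathbb R$ is convex and its set of minimizers on $\mathbb R^2_+$ is nonempty and bounded, then $f(x^k)\to f_*$.*

***Proof:*** Suppose that $f(x^k)\downarrow f_\infty>f(z)$ for some $z\in\mathbb R^2_{++}$. The sequences $x^k$ and $G^k=-\gamma_kg^k$ are bounded. As in Theorem 5.1, $\delta_k\le\gamma_+\Delta_k\to0$. By Proposition 3.2(a) and (2), $x^k-x^{k-1}\to0$.

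It follows that $G^k_ix^k_i\to0$ for $i=1,2$, because $x_i^k/x_i^{k-1}\to1$ along any subsequence on which $x_i^k$ stays away from zero. Then (5) gives $\langle G^k,z\rangle\ge\kappa>0$ for large $k$.

Let $i(k)$ be an index maximizing $G^k_i$. For large $k$, $G^k_{i(k)}\ge\kappa/(z_1+z_2)$. So coordinate $i(k)$ increases at step $k$, and $x^k_{i(k)}\to0$. It suffices to show that $i(k)$ is eventually constant, since a positive increasing sequence cannot tend to zero.

If $0$ is not a limit point of $\{x^k\}$, this follows from $x^k-x^{k-1}\to0$. Otherwise $f(0)=f_\infty\le f(x^k)$, and (5) gives $\langle G^k,x^k\rangle\le0$. Let $i=i(k)$ and let $j$ be the other index. Then $G^k_j<0<G^k_i$, and

$$\frac{x_j^{k-1}}{x_i^{k-1}}>\frac{x_j^k}{x_i^k}\ge\frac{G^k_i}{-G^k_j}>\frac{z_j}{z_i}.$$

Thus $x^{k-1}$ and $x^k$ lie strictly on the same side of the ray through $z$, and that side determines $i(k)$. Hence $i(k)$ is eventually constant. □

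**Remark 3:** By the duality of [1,2], Corollary 5.4(a) has a counterpart for multiplier methods. For the program $\min\{f^*(g):g\ge0\}$, the method with one fixed penalty parameter $\gamma$ is

$$g^k=\arg\min_g\Big\{f^*(g)+\frac1\gamma\sum_ix_i^{k-1}\varphi^*(-\gamma g_i)\Big\},\qquad x_i^k=x_i^{k-1}(\varphi^*)'(-\gamma g_i^k).$$

Condition (L) says that the update factor $(\varphi^*)'(s)$ is at least $e^s$, the factor of the exponential multiplier method.

Suppose that (L) fails and $n\ge3$, and take $f$ from (10). The program is strictly feasible, because $f^*$ is finite near $0$. By (8) and $x^k\in\partial f^*(g^k)$, the method generates exactly the sequences of Theorem 5.2. Since $\langle g^k,x^*-x^k\rangle\le-1$ and $\langle g^k,x^k\rangle\to0$, we get $\limsup\langle g^k,x^*\rangle\le-1$. So the primal iterates eventually stay a fixed distance away from the feasible set. This applies to kernel (4). It does not concern the variants in [17] whose penalty parameters vary with the multipliers.

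## 6. Conclusions

For homogeneous, invariant and block-additive proximal distances, convergence of the objective values for all convex problems is governed by the bound $\nabla_1H(x,y)\preceq\ln x-\ln y$. The bound is sufficient on every symmetric cone and necessary on every face of corank at least two. Within this class, it marks how far the convergence of values in [8, Theorem 5.2] can be extended, and the entropy-like distance of [8] is the equality case.

Our results leave three questions open. On a single simple cone of rank $r\ge2$, we do not know whether reliability forces the bound on faces of ranks $r-1$ and $r$. Our counterexamples are nonsmooth, and we have not determined the criterion for differentiable objectives. Finally, Theorem 5.1 concerns objective values and makes no claim about convergence of the iterates.
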